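# The approximation threshold of contrast subspace mining

Claude

*Autonomous unpublished manuscript*

**Abstract** Contrast subspace mining seeks the set of dimensions in which a query object has the largest ratio of Gaussian kernel density estimates between two classes. Duan et al. stated that the fixed-bandwidth problem is MAX SNP-hard. We determine its best polynomial-time approximation ratio, including the leading constant in the exponent. Consider at most $d^C$ objects in $d$ dimensions, with $C>1$ fixed and every coordinate within distance 1 of that of the query. For a bandwidth $h$ with $h^2=o(\sqrt{d/\ln d})$, the threshold is
$$\exp\Big((1+o(1))\,h^{-2}\sqrt{(C-1)\,d\ln d/32}\Big).$$
For every fixed $\varepsilon>0$, a deterministic algorithm attains $1+\varepsilon$ times this exponent, and attaining $1-\varepsilon$ times it is NP-hard. We obtain the corresponding threshold for Silverman's data-dependent bandwidths on class-wise standardized data with no minimum likelihood constraint.

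**Keywords** Contrast subspace · Kernel density estimation · Hardness of approximation · Discrepancy

## 1 Introduction

Suppose an engineer is examining a broken turbine blade on which hundreds of measurements have been taken. She has records of blades that failed from fatigue and of blades that failed from corrosion. Which measurements, taken together, make the strongest case for fatigue?

Duan et al. [10] formalized such questions as *contrast subspace mining*. Their main theoretical conclusion is that a version with one fixed bandwidth, called CS, is MAX SNP-hard, and so has no polynomial-time approximation scheme unless P = NP. This leaves open whether the engineer can come within a factor of two, or a polynomial factor, of the strongest evidence. We show that she cannot, and we identify what she can achieve.

**Challenges:** First, the reduction in [10] passes through a problem called Complete-CS, which has a simple linear-factor approximation (Theorem 2). Exponential hardness therefore needs another route.

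Second, a sharp constant leaves no room for losses. The hard instances must make almost every dimension contribute its largest possible rounding error. They must also be built deterministically from almost as few objects as a random construction would use.

Third, the bandwidths actually used for mining in [10] depend on both the class and the subspace. The complexity analysis there does not cover them.

**Our contributions:** Fix $C>1$ and put
$$M=\sqrt{(C-1)\,d\ln d/8}. \tag{1}$$

- Consider CS with at most $d^C$ objects, coordinates within 1 of the query, and $h^2=o(\sqrt{d/\ln d})$. The ratio $\exp((1-\varepsilon)M/2h^2)$ is NP-hard to achieve, even with one positive object (Theorem 1).
- On the same instances, the ratio $\exp((1+\varepsilon)M/2h^2)$ is achievable in deterministic polynomial time (Theorem 3).
- For Silverman's bandwidths on class-wise standardized data, both bounds hold with the standard deviation in place of $h$. The hardness allows any fixed minimum likelihood threshold, while the algorithm assumes there is none (Theorem 4).
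- Complete-CS can be approximated within the number $|O_+|$ of positive objects, and the factor $|O_+|^{1-\varepsilon}$ is NP-hard (Theorem 2).

**Organization:** Section 2 discusses earlier work. Section 3 defines the problems and proves hardness. Section 4 gives the matching algorithm, Sect. 5 treats data-dependent bandwidths, and Sect. 6 concludes.

## 2 Related work

Our results draw on contrast mining, discrepancy theory, and derandomization.

Contrast subspaces were introduced in [9, 10]. We know of no later improvement to the hardness bound stated there. That bound is derived from emerging pattern mining, for which Wang et al. [20] also excluded the factors $2^{\log^a d}$, $a<1$, unless NP has quasi-polynomial algorithms. Our factor is exponential in $\sqrt{d\ln d}$ and needs only P ≠ NP.

One case appears to be missing from the proof of Theorem 1 in [10]. If the query has one of that reduction's unique values in a selected dimension, no negative object agrees with it, and the cost grows without bound with the separation parameter. We do not use that proof. Theorems 1 and 2 below imply its inapproximability conclusions.

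Spencer [19] showed that $n\ge d$ sets on $d$ points have discrepancy $O(\sqrt{d\ln(2n/d)})$; see [17] for recent work on the constant. Algorithmic versions began with Bansal [3]. Our rounding step adapts the walk of Lovett and Meka [13], with a potential in the manner of Levy et al. [12].

The closest hardness result is due to Charikar et al. [7]. They proved that distinguishing discrepancy zero from $\Omega(\sqrt d)$ is NP-hard for $O(d)$ sets. We borrow their idea of magnifying a gap by a Hadamard matrix. Here we also need the factor $\sqrt{\ln d}$ and the exact constant, and we obtain them for the contrast objective.

Bellare and Rogaway [5] and Brieden [6] used two-prover games to prove hardness of quadratic maximization over polytopes. Lemma 1 is a form of that argument, written with the long code [4].

Rabani and Shpilka [14] constructed polynomial-size codes of covering radius $d/2-c\sqrt{d\log d}$. Lemma 3 serves a similar purpose but must control the exponent of the polynomial. It uses expander sampling [11] and pairwise independent sampling [8].

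## 3 Problem formulation and analysis

We first fix the definitions and relate the density ratio to nearest-neighbor distances. We then prove the lower bounds.

### 3.1 Problem definition

Let $D=\{D_1,\dots,D_d\}$. An instance consists of a query $q\in\mathbb Q^d$ and non-empty multisets $O_+,O_-$ of objects in $\mathbb Q^d$. Put $n=|O_+|+|O_-|$. A *subspace* is a non-empty set $S\subseteq D$. Its indicator vector is $\mathbf 1_S$, and $dist_S(q,o)^2=\sum_{D_i\in S}(q.D_i-o.D_i)^2$.

**Definition 1** (*CS and Complete-CS* [10]) Given a bandwidth $h>0$, CS asks for a subspace maximizing
$$c(S,q)=\frac{\sum_{o\in O_+}\exp(-dist_S(q,o)^2/2h^2)}{\sum_{o\in O_-}\exp(-dist_S(q,o)^2/2h^2)}.$$
Complete-CS has no given query and maximizes $c(S)=\max_{q\in O_+}c(S,q)$.

An algorithm has *ratio* $\rho$ if it always returns a subspace whose value is at least $1/\rho$ times the optimum.

An instance is *normalized* if $|q.D_i-o.D_i|\le1$ for all $o$ and $i$. Rescaling the data and $h$ together achieves this without changing $c$. A rational bandwidth $h=h(d)$ is *admissible* if it is computable in time polynomial in $d$ and $h^2=o(\sqrt{d/\ln d})$. Every constant bandwidth is admissible.

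Fixed constants are taken to be rational, and asymptotic notation may depend on them.

### 3.2 Kernel density estimation

The likelihood used for mining in [10] is the Gaussian estimate with Silverman's bandwidth [18]. For $s=|S|$, it is
$$L_S(q\mid O)=\frac{\sum_{o\in O}\exp(-dist_S(q,o)^2/2h_S^2)}{|O|(\sqrt{2\pi}\,h_S)^s},\qquad h_S=\sigma_S\Big(\frac4{(s+2)|O|}\Big)^{1/(s+4)}, \tag{2}$$
where $\sigma_S^2$ is the average marginal variance of $O$ over $S$. The task is then to maximize $LC_S(q)=L_S(q\mid O_+)/L_S(q\mid O_-)$ subject to $L_S(q\mid O_+)\ge\delta$. We return to it in Sect. 5.

Define the *margin*
$$\mu(S)=\min_{o\in O_-}dist_S(q,o)^2-\min_{o\in O_+}dist_S(q,o)^2 .$$
Each sum in Definition 1 lies between its largest term and $n$ times that term. Hence
$$\big|\ln c(S,q)-\mu(S)/2h^2\big|\le\ln n. \tag{3}$$
If $n\le d^C$ and $h$ is admissible, then $\ln n=o(M/h^2)$. Our goal is thus to show that the best achievable additive error for the margin is asymptotically $M$.

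### 3.3 Complexity analysis

We begin with linear equations that either have a Boolean solution or have only very fractional ones. Each variable is then represented by a cell of many dimensions. A fractional value forces a subspace to split the cell, and the negative objects detect the resulting fluctuations.

#### 3.3.1 A hard system of equations

A *Label Cover* instance is a bipartite graph with edge set $E$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left end to that of its right end. For every $\eta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most $\eta|E|$ edges [2, 16].

For $z\in[0,1]^N$, let $V(z)=\frac4N\sum_{i=1}^Nz_i(1-z_i)$.

**Lemma 1** *Fix $0<\eta\le1/16$. Given $O(N^2)$ homogeneous linear equations in $z_0$ and $z=(z_1,\dots,z_N)$, with coefficients in $\{-1,0,1\}$, it is NP-hard to distinguish the following cases.*

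- *Yes: there is a solution with $z_0=1$ and $z\in\{0,1\}^N$ having $N/2$ ones.*
- *No: every $(z_0,z)\in[0,1]^{N+1}$ that satisfies each equation to within $\eta^2$ has $V(z)\ge z_0-11\eta$.*

*Proof* Take a variable $z_{e,A}$ for each $e\in E$ and $A\subseteq\Sigma$. Impose

- $z_{e,A}=\sum_{a\in A}z_{e,\{a\}}$ and $z_{e,\Sigma}=z_0$;
- $z_{e,A}=z_{e',A}$ whenever $e,e'$ share their left end;
- $z_{e,\pi_e^{-1}(b)}=z_{e',\pi_{e'}^{-1}(b)}$ for all $b\in\Sigma$, whenever $e,e'$ share their right end.

Given a satisfying labeling, let $z_{e,A}$ indicate whether $A$ contains the label of the left end of $e$. This gives the Yes case.

Now suppose that no labeling satisfies more than $\eta|E|$ edges, and that the equations hold to within $\eta^2$. We may assume $z_0>\eta$. For each non-isolated left vertex $u$, choose an incident edge $e_u$. The numbers $z_{e_u,\{a\}}$ sum to within $2\eta^2$ of $z_0$. Normalize them to a probability distribution $p_u$. Every edge $e$ at $u$ then satisfies
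$$|z_{e,A}-z_0p_u(A)|\le4\eta^2. \tag{4}$$
Let $p_e$ be the image of $p_u$ under $\pi_e$. If $e,e'$ share their right end, then $|p_e(b)-p_{e'}(b)|\le9\eta^2/z_0\le9\eta$.

Label the vertices independently, using $p_u$ on the left and $p_{e'}$ for some incident edge $e'$ on the right. An edge $e$ at $u$ is satisfied with probability at least $\|p_e\|_2^2-9\eta\ge\|p_u\|_2^2-9\eta$. So $\|p_u\|_2^2$ averages at most $10\eta$ over the edges.

For a uniformly random $A$, we have $\mathbb E\,p_u(A)=1/2$ and $\mathbb E\,p_u(A)^2=(1+\|p_u\|_2^2)/4$. The function $4x(1-x)$ is 4-Lipschitz on $[0,1]$, so (4) gives
$$V(z)\ge2z_0-z_0^2(1+10\eta)-16\eta^2\ge z_0-11\eta.\qquad\square$$

#### 3.3.2 A small family of tests

In this subsection $m$ is a large integer, $r=\lceil m^{1/4}\rceil$, and $B=\lceil m^{1/2}\rceil$. We need a lower bound on tail probabilities that has the Gaussian constant and tolerates rare large values.

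**Lemma 2** *Fix $0<\eta<1$, and let $m$ be sufficiently large. Let $v\in[0,1]$. Let $X_1,\dots,X_B$ be independent, symmetric, finitely supported random variables with $|X_i|\le m^2$ and $v-1/m\le\mathbb EX_i^2\le1+1/m$. Then*
$$\Pr\Big[\sum_iX_i\ge(v-\eta)\sqrt{2rB}\Big]\ge e^{-r}.$$

*Proof* Put $\tau=\sqrt{2rB}$, $u=\lceil m^{1/8}\rceil$ and $b=\tau/u$. Call $i$ *heavy* if $\Pr[|X_i|>b]\ge m^{-5}$.

Suppose there are at least $u$ heavy indices. With probability at least $\frac12(2m^5)^{-u}$, the variables at $u$ chosen heavy indices all exceed $b$ and the others have a nonnegative sum. The total is then at least $\tau$. Since $u\ln m=o(r)$, this case is settled.

Otherwise, put $Y_i=0$ for heavy $i$ and $Y_i=X_i\mathbf 1[|X_i|\le b]$ for the other indices. For the latter, truncation removes at most $1/m$ of the variance. As $u=o(B)$, we get $\sum_i\mathbb EY_i^2\ge(v-o(1))B$.

Let $\mathcal E$ be the event $\sum_iY_i\ge(v-\eta)\tau$. Given all the $|X_i|$, the sums $\sum Y_i$ and $\sum(X_i-Y_i)$ depend on disjoint sets of independent uniform signs. So the probability in the lemma is at least $\frac12\Pr[\mathcal E]$.

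We estimate $\Pr[\mathcal E]$ by a change of measure. Set $\theta=(1-\eta/2)\sqrt{2r/B}=o(1)$ and
$$\phi(y)=y+\sqrt{1+y^2}=e^{\operatorname{arsinh}y}.$$
Let $Q$ have density $\prod_i\phi(\theta Y_i)/Z_i$ with respect to the law of $(Y_i)$. By symmetry,
$$Z_i=\mathbb E\sqrt{1+\theta^2Y_i^2}\in[1,1+\theta^2],\qquad \mathbb E_QY_i=\frac{\theta\,\mathbb EY_i^2}{Z_i},\qquad \mathbb E_QY_i^2\le2(1+\theta b).$$
Under $Q$, the sum $\sum Y_i$ thus has mean at least $(v-\eta/2-o(1))\tau$ and variance at most $2B(1+2r/u)=o(\tau^2)$. Chebyshev's inequality gives $Q(\mathcal E)=1-o(1)$.

Next, observe that
$$y\operatorname{arsinh}y-\sqrt{1+y^2}+1=\int_0^y\operatorname{arsinh}x\,dx\le y^2/2$$
and that $\ln Z_i\ge Z_i-1-\theta^4/2$. The relative entropy contributed by coordinate $i$ is therefore
$$Z_i^{-1}\,\mathbb E[\theta Y_i\operatorname{arsinh}(\theta Y_i)]-\ln Z_i\le\theta^2\,\mathbb EY_i^2/2+\theta^4/2 .$$
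The total relative entropy is at most $((1-\eta/2)^2+o(1))r$. By the data processing inequality, it is at least $Q(\mathcal E)\ln(1/\Pr[\mathcal E])-\ln2$. Hence $\Pr[\mathcal E]\ge2e^{-r}$ for large $m$. □

A *test* of length $L$ is a sequence of pairs $(j_\ell,\omega_\ell)\in\mathbb F_2^m\times\{-1,0,1\}$. Its *value* on functions $f_1,\dots,f_L:\mathbb F_2^m\to\mathbb R$ is $\sum_\ell\omega_\ell f_\ell(j_\ell)$.

**Lemma 3** *Fix $\kappa>0$ and $0<\eta<1$, and put $\lambda=\kappa m\ln2$. For large $m$, one can construct in deterministic time $2^{O(m)}$ a family of at most $2^{(1+\kappa+o(1))m}$ tests of length $L=\Theta(m^{5/4})$ with the following property. Whenever $0\le v\le\mathbb E_jf_\ell(j)^2\le1$ for all $\ell$, with $j$ uniform in $\mathbb F_2^m$, some test has value at least $\max\{0,v-\eta\}\sqrt{2\lambda L}$.*

*Proof* Let $G=\lfloor\lambda/r\rfloor$ and $L=GB$. Divide the positions into $G$ groups of size $B$.

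The powering construction of Alon et al. [1] gives an explicit multiset $H\subseteq\mathbb F_2^m$ on which every nontrivial character has mean at most $m^{-5}$ in absolute value. Its size is a power of two and is $m^{O(1)}$. Identify $\Omega=(H\times\{\pm1\})^B$ with a finite field by any bijection. Then $2^B\le|\Omega|\le2^{o(m)}$. Fix $\mathcal K\subseteq\Omega$ of size $K=\lceil re^r\rceil$.

To specify a test, first choose $j\in\mathbb F_2^m$ and $\alpha,\alpha'\in\Omega$, common to all groups. Then, for each group separately, do one of two things:

- give all its positions the pair $(0,0)$; or
- choose $x\in\mathcal K$, write $\alpha+x\alpha'=((\zeta_i,\omega_i))_{i\le B}$, and give its $i$th position the pair $(j+\zeta_i,\omega_i)$.

Also include the $2L2^m$ tests that have a nonzero sign in one position and $(0,0)$ elsewhere. The size of the family is at most
$$2^m|\Omega|^2(K+1)^G+2L2^m\le2^{(1+\kappa+o(1))m}.$$

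If $v\le\eta$, the zero test suffices. If some $|f_\ell(j)|$ exceeds $m^2$, a single-position test suffices, because $\sqrt{2\lambda L}=O(m^{9/8})$. Assume neither holds.

Expanding $f_\ell^2$ in characters gives
$$\mathbb E_j\Big(\mathbb E_{\zeta\in H}f_\ell(j+\zeta)^2-\mathbb Ef_\ell^2\Big)^2\le m^{-10}\,\mathbb Ef_\ell^4\le m^{-6}.$$
So the difference in parentheses exceeds $1/m$ in absolute value for at most an $m^{-4}$ fraction of the $j$. Since $L<m^4$, we can fix a $j$ at which it is at most $1/m$ for every $\ell$.

For a uniform element of $\Omega$, the $B$ terms contributed by any one group now satisfy the hypotheses of Lemma 2. Applying that lemma with $\eta/2$, at least an $e^{-r}$ fraction of $\Omega$ gives the group a sum of at least $(v-\eta/2)\sqrt{2rB}$.

For uniform $\alpha,\alpha'$, the $K$ points $\alpha+x\alpha'$ are uniform and pairwise independent. By Chebyshev's inequality, they all miss this part of $\Omega$ with probability at most $e^r/K\le1/r$. Hence some choice of $\alpha,\alpha'$ fails for at most $G/r$ groups. Set those groups to zero and use a successful $x$ in each of the others. The value is at least
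$$(1-1/r)\,G\,(v-\eta/2)\sqrt{2rB}\ge(v-\eta)\sqrt{2\lambda L}.\qquad\square$$

#### 3.3.3 Hardness of CS

Fix $\kappa>0$ and $0<\eta\le1/16$, and take a system from Lemma 1 with $N$ large. Put $t=\lceil\log_2N\rceil$, $T=2^{2t}$ and $m=3t$. With $\lambda$ and $L$ from Lemma 3, let
$$\Delta=\big\lfloor\tfrac12\sqrt{2\lambda LNT}\big\rfloor .$$

**Reduction 1** *From the system to CS:*

- *Create $L$ blocks, each with $N$ cells, and one additional control cell. Every cell consists of $T$ dimensions.*
- *Index the cells of a block by distinct $i\in\mathbb F_2^t$, one for each of $z_1,\dots,z_N$. Index the dimensions of a cell by $y\in\mathbb F_2^{2t}$.*
- *For $j=(j',j'')\in\mathbb F_2^t\times\mathbb F_2^{2t}$, define a vector $\psi_j$ on a block. Set $\psi_j(i,y)=(-1)^{j'\cdot i+j''\cdot y}$ if $j''\ne0$, and $\psi_j=0$ otherwise.*
- *For each test in Lemma 3, form a test vector equal to $-\omega_\ell\psi_{j_\ell}$ on block $\ell$ and to $\Delta/T$ on the control cell.*
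- *For each block, each equation $g_0z_0+\sum_ig_iz_i=0$, and each $\omega=\pm1$, form an equation vector. It equals $\omega g_i/2$ on cell $i$ of that block, $\omega g_0/2+\Delta/T$ on the control cell, and zero elsewhere.*
- *Represent a vector $a$ by an object with rational coordinates in $[0,1]$ whose squares are within $1/d$ of the entries of $(\mathbf 1+a)/2$.*
- *Let $O_-$ represent all test and equation vectors. Let $O_+$ consist of one object representing $a=0$. Let $q$ be the origin.*

Here $d=(LN+1)T=2^{m+o(m)}$, $T=2^{2m/3}$ and $\Delta=2^{m/2+o(m)}$. In particular $\Delta=o(T)$, so all the vectors lie in $[-1,1]^d$. The instance is normalized and is constructed in polynomial time. It satisfies
$$n\le d^{1+\kappa+o(1)},\qquad \Delta/2=(1+o(1))\sqrt{\kappa d\ln d/8}. \tag{5}$$

**Lemma 4** *In the Yes case, some $S$ with $|S|\ge d/2$ has $\mu(S)\ge\Delta/2-2$. In the No case, every $S$ has $\mu(S)\le6\eta\Delta+2$.*

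*Proof* By construction, $\mu(S)$ is within 2 of $\frac12\min_a a\cdot\mathbf 1_S$, where $a$ ranges over the test and equation vectors.

In the Yes case, select the control cell and, in every block, the cells whose variables equal 1. Each $\psi_j$ sums to zero on each cell, and all equations hold. Thus $a\cdot\mathbf 1_S=\Delta$ for every $a$.

In the No case, fix $S$. Let $z_0$ be the selected fraction of the control cell, and let $z_i^\ell$ be that of cell $i$ in block $\ell$. If some $(z_0,z^\ell)$ violates an equation by more than $\eta^2$, then an equation vector gives $a\cdot\mathbf 1_S\le\Delta-T\eta^2/2<0$.

Otherwise, $V(z^\ell)\ge z_0-11\eta$ for every $\ell$. Define $w_\ell$ on $\mathbb F_2^m$ to equal $\mathbf 1_S-z_i^\ell$ on cell $i$ of block $\ell$, and zero at unused points. It sums to zero on each cell. Consequently, for every $j$, including those with $j''=0$,
$$f_\ell(j):=\frac{2}{\sqrt{NT}}\;\psi_j\cdot(\mathbf 1_S|_{\text{block }\ell})=\frac2{\sqrt{NT}}\sum_{x\in\mathbb F_2^m}(-1)^{j\cdot x}w_\ell(x).$$
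Parseval's identity gives $\mathbb E_jf_\ell(j)^2=4\|w_\ell\|_2^2/(NT)=V(z^\ell)\le1$. Apply Lemma 3 with $v=\max\{0,z_0-11\eta\}$. It yields a test vector with
$$a\cdot\mathbf 1_S\le\Delta z_0-\Delta\max\{0,z_0-12\eta\}\le12\eta\Delta.\qquad\square$$

**Theorem 1** *Fix $C>1$, $0<\varepsilon<1$ and an admissible bandwidth $h$. On normalized instances with $n\le d^C$, it is NP-hard to approximate CS within $\exp((1-\varepsilon)M/2h^2)$, even when $|O_+|=1$.*

*Proof* Choose $0<\kappa<C-1$ and $0<\eta\le1/16$ such that
$$(1-12\eta)\sqrt\kappa>(1-\varepsilon)\sqrt{C-1}, \tag{6}$$
and apply Reduction 1. By (5), $n\le d^C$ for large $d$.

In the Yes case, (3) and Lemma 4 show that an algorithm with the stated ratio returns a subspace with
$$\mu(S)\ge\Delta/2-2-(1-\varepsilon)M-4h^2\ln n .$$
By (5), (6) and admissibility, this exceeds $6\eta\Delta+2$ for large $d$. In the No case no such subspace exists. Computing the margin of the output therefore distinguishes the two cases. □

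#### 3.3.4 The complete problem

When the query belongs to $O_+$, the numerator of $c(S,q)$ lies between 1 and $|O_+|$. This makes the problem much easier to approximate.

**Theorem 2** *For every bandwidth, the full space is an $|O_+|$-approximation for Complete-CS. For every fixed $0<\varepsilon<1$, achieving ratio $|O_+|^{1-\varepsilon}$ is NP-hard, already for integer data and $h=1$.*

*Proof* Enlarging $S$ to $D$ cannot increase the denominator, and it decreases the numerator by a factor of at most $|O_+|$. This proves the first claim.

For the second, we use Zuckerman's theorem [21]: for every $\varepsilon'>0$, approximating a maximum independent set in a graph on $\nu$ vertices within $\nu^{1-\varepsilon'}$ is NP-hard.

Let $\nu\ge3$. Take one dimension per vertex and an extra dimension $*$, with unit vectors $e_v$ and $e_*$. The positive objects are $0$ and $\nu e_v+e_*$ for each vertex $v$. The negative objects are $\nu^2e_*$ and, for each edge $uv$, $\nu$ copies of $\nu e_u+\nu e_v+\nu^2e_*$. Put $W=e^{\nu^4/2}$.

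If $*\notin S$, the negative object $\nu^2e_*$ shows that $c(S)\le(\nu+1)e^{\nu^2/2}\le W$. If $*\in S$ and $q\neq0$, the same object gives
$$c(S,q)\le(\nu+1)e^{((\nu^2-1)^2+\nu^2)/2}\le W.$$

It remains to consider $*\in S$ and $q=0$. Let $I$ be the set of vertices outside $S$, and let $e(I)$ count the edges inside $I$. The numerator lies between $1+e^{-1/2}|I|$ and $2+|I|$. Since $\nu^3e^{-\nu^2/2}\le1$, the denominator lies between $(1+\nu e(I))/W$ and $(2+\nu e(I))/W$.

Thus $|I|/4\le c(S)/W\le|I|+2$ if $I$ is independent, and $c(S)/W\le2$ if it is not. From any $S$ we obtain an independent set of size at least $c(S)/3W$, namely $I$ or a single vertex. Ratio $\rho$ for Complete-CS therefore gives ratio $12\rho$ for independent set. Since $|O_+|=\nu+1$, the claim follows. □

## 4 Mining methods

We match Theorem 1 by rounding a linear relaxation of the margin. Independent rounding with a union bound would put $C$ in place of $C-1$ in (1). To save this difference, we round gradually and freeze the few constraints whose errors become large, as in [12, 13].

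### 4.1 A rounding method

**Lemma 5** *Fix $C>1$ and $\varepsilon>0$. Let $d$ be large and $1\le n\le d^C$. Given rational $y,a_0,\dots,a_n\in[-1,1]^d$, one can find in deterministic polynomial time an $x\in\{\pm1\}^d$ with*
$$|a_0\cdot(x-y)|\le4\varepsilon M,\qquad |a_j\cdot(x-y)|\le4(1+\varepsilon)M\quad(1\le j\le n).$$

*Proof* Put $\kappa=C-1$, so that $4M=\sqrt{2\kappa d\ln d}$. Take a small constant $0<\eta\le1/3$ and rational numbers
$$\theta=(1+o(1))\,4M/d,\qquad F=(1+5\eta+o(1))\,4M.$$
Start at $x=y$. Coordinate $i$ is *alive* if $|x_i|\le1-1/d$. Row $j\ge1$ is *frozen* if $|a_j\cdot(x-y)|\ge F$. Define
$$\Phi(x)=\ln\sum_{j=1}^n\cosh\big(\theta a_j\cdot(x-y)\big)-(1+6\eta)\frac{\theta^2}2\|x\|_2^2 .$$
We maintain $x\in[-1,1]^d$ and $\Phi(x)\le\ln n$. Under these conditions, the number of frozen rows is at most
$$2n\exp\big((1+6\eta)\theta^2d/2-\theta F\big)\le d^{1-4\eta\kappa+o(1)}=o(d).$$

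Suppose $d'>\eta d$ coordinates are alive. Let $P$ be the orthogonal projection onto the vectors that are supported on the alive coordinates and orthogonal to $a_0$ and to all frozen rows. Its rank is at least $(1-\eta)d'$.

Let $v=\pm Pe_i$, with the sign and the alive coordinate $i$ uniformly random. Then
$$\|v\|_2\le1,\qquad\mathbb E\|v\|_2^2\ge1-\eta,\qquad\mathbb E(a_j\cdot v)^2=\|Pa_j\|_2^2/d'\le1.$$
The point $x+v/d$ lies in the cube. Since $v$ is symmetric and $|\theta a_j\cdot v/d|=o(1)$, this step multiplies each hyperbolic cosine by at most $1+(1+\eta)\theta^2/2d^2$ in expectation. Jensen's inequality gives
$$\mathbb E\,\Phi(x+v/d)-\Phi(x)\le\frac{\theta^2}{2d^2}\big(1+\eta-(1+6\eta)(1-\eta)\big)\le-\frac{\eta\theta^2}{d^2}.$$
Evaluate the $2d'$ candidates to inverse polynomial precision, and take one that decreases $\Phi$ by at least $\eta\theta^2/2d^2$.

Since $\Phi\ge-O(\ln d)$ on the cube, at most $\eta d$ coordinates are alive after $O(d^3)$ steps. Each $P$ is a rational matrix determined by a submatrix of the input, so bit lengths remain polynomial. At this point row 0 has error zero. Every other row has error at most $F+1$, because it stops changing once frozen.

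Round the coordinates that are not alive to the nearest sign, which adds at most 1 to each error. Round the others independently, preserving their means. By Hoeffding's inequality, with probability at least $1/2$ this adds at most $\sqrt{2\eta d\ln(4n+4)}$ to all $n+1$ errors. The method of pessimistic estimators [15] finds such a rounding deterministically. Choosing $\eta$ small enough in terms of $C$ and $\varepsilon$ completes the proof. □

### 4.2 The mining algorithm

For each object $o$, let $w_o\in[0,1]^d$ have entries $(q.D_i-o.D_i)^2$, and put $a_o=2w_o-\mathbf 1$.

**Algorithm 1** Mining by relaxation and rounding

**Input:** a normalized instance $(q,O_+,O_-)$ with $n\le d^C$, and an accuracy $\varepsilon$
**Output:** a subspace $S$

1. For each $p\in O_+$, maximize $\min_{o\in O_-}(w_o-w_p)\cdot z$ over $z\in[0,1]^d$ by linear programming.
2. Keep a pair $(p,z)$ of largest value.
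3. Apply Lemma 5 with accuracy $\varepsilon/3$, $y=2z-\mathbf 1$, $a_0=a_p$, and the rows $a_o$ for $o\in O_-$.
4. Return $S=\{D_i:x_i=1\}$, or $\{D_1\}$ if that set is empty.

**Theorem 3** *Fix $C>1$, $\varepsilon>0$ and an admissible bandwidth $h$. On normalized instances with $n\le d^C$, CS has a deterministic polynomial-time algorithm with ratio $\exp((1+\varepsilon)M/2h^2)$.*

*Proof* Use exhaustive search for bounded $d$, and Algorithm 1 otherwise. Since $\mu(S)=\max_p\min_o(w_o-w_p)\cdot\mathbf 1_S$, the value in Step 2 is at least the largest margin. For every $o\in O_-$, Lemma 5 gives
$$(w_o-w_p)\cdot\Big(\frac{\mathbf 1+x}2-z\Big)=\frac14(a_o-a_p)\cdot(x-y)\ge-(1+2\varepsilon/3)M.$$
Replacing an empty set by a singleton loses at most 1 more. By (3), the logarithm of the ratio is at most
$$\frac{(1+2\varepsilon/3)M+1}{2h^2}+2\ln n\le\frac{(1+\varepsilon)M}{2h^2}.\qquad\square$$

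## 5 Sensitivity to the bandwidth

We now show that the threshold persists under the bandwidth rule (2).

**Definition 2** Fix $0<\sigma<1$. An instance is *$\sigma$-standardized* if it comes with a rational $R>0$ such that $|q.D_i-o.D_i|\le R$ for all $o$ and $i$, and each class has variance between $(1-1/d)\sigma^2R^2$ and $(1+1/d)\sigma^2R^2$ in every dimension.

**Theorem 4** *Fix $C>1$ and $\sigma,\varepsilon\in(0,1)$. Consider maximizing $LC_S(q)$ subject to $L_S(q\mid O_+)\ge\delta$ on $\sigma$-standardized instances with $n\le d^C$.*

*(a) For every fixed $\delta\ge0$, achieving ratio $\exp((1-\varepsilon)M/2\sigma^2)$ is NP-hard, even when every subspace is feasible.*

*(b) For $\delta=0$, ratio $\exp((1+\varepsilon)M/2\sigma^2)$ is achievable in deterministic polynomial time.*

*Proof* Rescaling the data does not change $LC_S(q)$, so take $R=1$ for now. Let $s=|S|$, and let $\rho_\pm=\sigma^2/h_{S_\pm}^2$, where $h_{S_\pm}$ is the bandwidth of $O_\pm$. From (2), for large $d$,
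$$|\ln\rho_\pm|\le\frac{2(C+1)\ln d}{s+4}+\frac2d. \tag{7}$$
In $LC_S(q)$, the ratio of the two kernel sums is multiplied by $(|O_-|/|O_+|)(\rho_+/\rho_-)^{s/2}$. By (7), this factor has logarithm $O(\ln d)$ for every $S$.

Replacing $h_{S_\pm}$ by $\sigma$ changes each kernel exponent by at most $s|\rho_\pm-1|/2\sigma^2$. Put $s_0=\lceil8(C+1)\rceil$. By (7), this change is $O(\ln d)$ if $s\ge\ln d$, and $O(d^{1/4}\ln d)$ if $s_0\le s<\ln d$. Together with (3), this gives
$$\ln LC_S(q)=\mu(S)/2\sigma^2+o(M)\qquad\text{uniformly for }|S|\ge s_0. \tag{8}$$
Note also that $\ln LC_S(q)$ can be evaluated to any inverse polynomial additive error in polynomial time.

*Part (b).* We may assume that $d$ is large. Run Algorithm 1 and, if necessary, enlarge its output to $s_0$ dimensions. This changes the margin by $O(1)$. Compare the result with all subspaces of size less than $s_0$, and return the best. The ratio follows from (8) and the margin bound in the proof of Theorem 3.

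*Part (a).* Start with the instance in the proof of Theorem 1. We modify it in three steps.

First, we control the small subspaces. Divide $D$ into $10s_0$ parts of nearly equal size. For each choice of $s_0$ parts, add a negative object equal to 0 on those parts and 1 elsewhere. If $|S|<s_0$, one of these objects agrees with $q$ on $S$, so $\ln LC_S(q)\le O(\ln d)$.

Adding negative objects cannot increase a margin. On the Yes subspace, each new object's squared distance exceeds that of the positive object by at least $|S|/2-d/10-O(1)>\Delta$. Thus both conclusions of Lemma 4 remain true.

Second, we set the variances. Enlarge each class to $n_1=\lfloor d^C/2\rfloor$ objects by adding objects in $\{\pm1\}^d$. These have the largest possible squared distance $|S|$ in every subspace, so no margin changes. By (5), the earlier objects form an $o(1)$ fraction of each class.

Choose the new signs separately for each class and dimension. Equal signs give variance $o(1)$, and balanced signs give variance $1-o(1)$. Flipping one sign changes the variance by $O(1/n_1)=o(1/d)$. Some intermediate choice therefore gives a variance within $\sigma^2/d$ of $\sigma^2$.

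By (8) and Lemma 4, the largest value of $\ln LC_S(q)$ is now at least $\Delta/4\sigma^2-o(M)$ in the Yes case. It is at most $12\eta\Delta/4\sigma^2+o(M)$ in the No case. By (5) and (6), the gap exceeds $(1-\varepsilon)M/2\sigma^2$ by $\Omega(M)$.

Third, we make every subspace feasible. Equations (2) and (7) give $L_S(q\mid O_+)\ge\exp(-d^{O(1)})$ for all $S$. Multiplying the data by $R<1$ multiplies this likelihood by $R^{-|S|}\ge1/R$ and preserves all contrasts. A suitable $R=2^{-d^{O(1)}}$ has polynomial bit length and makes every likelihood at least $\delta$. □

## 6 Conclusions

Unless P = NP, the best polynomial-time ratio for CS on normalized instances with at most $d^C$ objects and an admissible bandwidth has logarithm asymptotic to $h^{-2}\sqrt{(C-1)d\ln d/32}$. Linear programming followed by discrepancy rounding reaches this threshold. Silverman's rule leads to the same threshold on standardized data when there is no minimum likelihood constraint.

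We have not determined the threshold when the number of objects is at most $d^{1+o(1)}$, or when the bandwidth is too large to be admissible. It also remains open whether Theorem 4(b) extends to an active likelihood constraint or to widely different marginal variances.
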